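\documentclass{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{mathrsfs}
\usepackage{booktabs}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\DeclareMathOperator{\ob}{ob}
\DeclareMathOperator{\avoid}{avoid}
\newcommand{\Pow}{\mathscr P}
\newcommand{\cI}{\mathcal I}
\newcommand{\cJ}{\mathcal J}
\newcommand{\cE}{\mathcal E}
\newcommand{\cD}{\mathcal D}
\newcommand{\cA}{\mathcal A}
\newcommand{\cK}{\mathcal K}
\newcommand{\cR}{\mathcal R}

\title{Classifying and counting models of the Carmo--Jones axioms for contrary-to-duty obligations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Kjos-Hanssen classified the finite models of Carmo and Jones' axioms 5(a)--(e), with the strong intersection axiom, and asked what happens when that axiom is weakened. We classify the models of just 5(b)(e)(f), over a set of worlds of any cardinality, by two ideals and a union-closed family. This answers the question: apart from the empty model, the models of the weakened system are given by an arbitrary ideal of forbidden propositions.

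We also treat all $256$ subsets of the eight finitary Carmo--Jones axioms. Each one either is equivalent to one of five systems, whose models on $n\ge2$ worlds we list and count exactly, or has $2^{\beta^{n+o(n)}}$ models for an explicit $\beta\in\{2,3,4\}$. Finally, we determine which subsets entail Kjos-Hanssen's anomaly about grades.
\end{abstract}

\section{Introduction}

In the semantics of Carmo and Jones \cite{CJ97,CJ02,CJ13,CJ22}, a function $\ob$ assigns to each context the propositions that are obligatory in it. Kjos-Hanssen \cite[Theorem 6]{KH26} listed the finite models of their strongest system, CJ97, and found that such a model forbids at most one world. He asked whether subsystems can be classified as well, singling out the one with the weak intersection axiom. He had earlier shown that axioms 5(b)(d)(e) cause a deontic explosion \cite{KH17}, and in \cite{KH26} he derived another anomaly from 5(b)(e)(f). In a different direction, Gabbay and Schlechta \cite{GS10} gave a preferential description of the smallest obligatory propositions in finite models of 5(a)--(d).

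We will classify all models, finite or infinite, of 5(b)(e)(f). These three axioms follow from CJ97 and from its weakening, so we recover the known classification and obtain the requested one. On infinite sets the result also separates the two weak intersection axioms that Carmo and Jones have used.

We then ask how much further one can go. For every subset of the eight finitary axioms we find, up to a polynomial factor, the number of bits needed to specify a model on $n$ worlds. Up to equivalence, exactly five systems allow descriptions of subexponential length, and our classification covers all five. All five entail the anomaly of \cite{KH26}, and we identify the other subsets that do so.

\section{The classification}

Throughout, $W$ is a nonempty set of worlds, not necessarily finite, and $\Pow(W)$ is its power set. A \emph{model} of some axioms is a function $\ob:\Pow(W)\to\Pow(\Pow(W))$ satisfying them. We read $Z\in\ob(X)$ as ``$Z$ is obligatory in the context $X$''. The axioms are labelled as in \cite{KH26}, and their variables range over subsets of $W$.
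\begin{itemize}
\item Axiom 5(a): $\emptyset\notin\ob(X)$.
\item Axiom 5(b): $Y\in\ob(X)$ and $X\cap Y=X\cap Z$ imply $Z\in\ob(X)$.
\item Axiom 5(c$^-$): $Y,Z\in\ob(X)$ and $X\cap Y\cap Z\ne\emptyset$ imply $Y\cap Z\in\ob(X)$. (Weak intersection.)
\item Axiom 5(c): $Y,Z\in\ob(X)$ implies $Y\cap Z\in\ob(X)$. (Strong intersection.)
\item Axiom 5(d): $Z\in\ob(X)$ and $Z\subseteq X\subseteq X'$ imply $Z\cup(X'\setminus X)\in\ob(X')$. (Widening a context.)
\item Axiom 5(e): $Z\in\ob(X)$, $X'\subseteq X$ and $X'\cap Z\ne\emptyset$ imply $Z\in\ob(X')$. (Narrowing a context.)
\item Axiom 5(f): $\ob(X)\cap\ob(X')\subseteq\ob(X\cup X')$. (Merging contexts.)
\item Axiom 5(g): $Y\in\ob(X)$, $Z\in\ob(Y)$ and $X\cap Y\cap Z\ne\emptyset$ imply $Y\cap Z\in\ob(X)$. (Chaining obligations.)
\end{itemize}
A \emph{subsystem} is any subset of these eight axioms. We also consider the infinitary axiom of \cite{CJ13}, which is equivalent to 5(c$^-$) when $W$ is finite.
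\begin{itemize}
\item Axiom 5(c$^*$): $\emptyset\ne\cA\subseteq\ob(X)$ and $X\cap\bigcap\cA\ne\emptyset$ imply $\bigcap\cA\in\ob(X)$.
\end{itemize}
The system 5(a)(b)(c)(d)(e) is CJ97. We write CJ02 and CJ13 for its variants with 5(c$^-$) and 5(c$^*$), respectively, in place of 5(c); see \cite[page 319]{CJ02} and \cite{CJ13}.

\paragraph{Two ideals.}
An obligation divides its context into the worlds that comply and the worlds that violate. Under 5(b)(e)(f), as long as compliance is possible, the two parts turn out to be tested separately.

An \emph{ideal} is a family of subsets of $W$ that contains $\emptyset$ and is closed under subsets and finite unions. We allow $\Pow(W)$ itself.

\begin{definition}\label{code}
Let $\cI,\cJ$ be ideals, and put $G=\bigcup\cI$ and $F=\bigcup\cJ$. Let $\cE\subseteq\Pow(W)$ be a possibly empty family closed under binary unions. The triple $(\cI,\cJ,\cE)$ is a \emph{code} if:
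\begin{enumerate}
\item[(C1)] every $N\in\cE$ satisfies $N\in\cJ$ or $G\subseteq N$;
\item[(C2)] if $G=\emptyset$ then $F=\emptyset$, and if $G=\{y\}$ then $y\notin F$.
\end{enumerate}
The function $\ob$ associated with the code is given by
\[
Z\in\ob(X)\iff
\begin{cases}
X\cap Z\in\cI\text{ and }X\setminus Z\in\cJ, & \text{if }X\cap Z\ne\emptyset,\\
X\in\cE, & \text{if }X\cap Z=\emptyset.
\end{cases}
\]
\end{definition}

The family $\cE$ records the contexts in which the impossible is obligatory. Condition (C2) serves only to make codes unique.

\begin{theorem}\label{main}
For every nonempty $W$, Definition \ref{code} gives a bijection between codes and models of 5(b)(e)(f). Every such model satisfies 5(c$^-$) and 5(g). Moreover, the model with code $(\cI,\cJ,\cE)$ satisfies
\begin{enumerate}
\item 5(a) iff $\cE=\emptyset$;
\item 5(c) iff every $X\in\cJ$ with $|X\cap G|\ge2$ belongs to $\cE$;
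\item 5(c$^*$) iff $Y\cap F\in\cJ$ for every $Y\in\cI$;
\item 5(d) iff either $\cI=\Pow(W)$, or $\cI=\{\emptyset\}$ and $\cE\subseteq\{W\}$.
\end{enumerate}
\end{theorem}

All proofs are in the appendices. When $W$ is finite we have $\cI=\Pow(G)$ and $\cJ=\Pow(F)$, so a model of 5(a)(b)(e)(f) is described by two sets, which may overlap:
\[
\ob(X)=\{Z\mid \emptyset\ne X\cap Z\subseteq G\text{ and }X\setminus Z\subseteq F\}.
\]

\paragraph{The weak intersection axiom.}
For a family $\cJ\subseteq\Pow(W)$, let
\[
\avoid_{\cJ}(X)=\{Z\mid X\cap Z\ne\emptyset\text{ and }X\setminus Z\in\cJ\}.
\]
The \emph{empty model}, with $\ob(X)=\emptyset$ for all $X$, satisfies every axiom. The other models of the three named systems are as follows.

\begin{theorem}\label{named}
Let $W$ be any nonempty set, and suppose $\ob$ is not the empty model. Then $\ob$ satisfies
\begin{enumerate}
\item CJ02 iff $\ob=\avoid_{\cJ}$ for some ideal $\cJ$;
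\item CJ13 iff $\ob=\avoid_{\Pow(F)}$ for some $F\subseteq W$;
\item CJ97 iff $\ob=\avoid_{\Pow(F)}$ for some $F\subseteq W$ with $|F|\le1$.
\end{enumerate}
If $|W|\ge2$, the ideal is unique. All these models satisfy 5(f) and 5(g).
\end{theorem}

Parts 1 and 2 answer the second question in \cite[Section 3]{KH26}. Part 3 is Kjos-Hanssen's theorem with the finiteness assumption removed.

By part 2, a proposition is obligatory in a nonempty model of CJ13 exactly when it is possible in the context and every violation there lies in one fixed set $F$. This is a conditional form of Anderson's reduction of obligation to a single sanction \cite{And58}. The system CJ02 has more models. For instance, take $W=[0,1]$ and let $\cJ$ consist of the Lebesgue null sets. Then ``obligatory'' means ``possible, and true almost everywhere in the context''. Each single world ought to be avoided, but no interval of positive length ought to be.

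\paragraph{No intersection axiom.}
If 5(c) is deleted from CJ97 altogether, then 5(f) can fail. There is still a classification, in which the ideal loses its closure under unions.

\begin{theorem}\label{complex}
For every nonempty $W$, the models of 5(b)(d)(e) correspond bijectively to the pairs $(\Delta,\cE)$, where $\Delta$ is a possibly empty family of proper subsets of $W$ that is closed under subsets, and $\cE\subseteq\Delta\cup\{W\}$. The correspondence is
\[
\ob(X)=\avoid_\Delta(X)\cup\{Z\mid X\cap Z=\emptyset\text{ and }X\in\cE\}.
\]
Axiom 5(a) holds iff $\cE=\emptyset$.
\end{theorem}

\paragraph{The limits of classification.}
A set of worlds is a much smaller invariant than a family of sets. Counting shows when the larger kind is unavoidable.

\begin{definition}\label{beta}
For a subsystem $S$, let $m_S(n)$ be its number of models on a fixed set of $n$ worlds. Let $\beta(S)$ be the least $\beta$ such that $S$ includes one of the sets of axioms in row $\beta$ below.
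\begin{center}
\begin{tabular}{cl}
\toprule
$\beta$ & sets of axioms\\
\midrule
1 & 5(a)(b)(e)(f);\quad 5(a)(b)(c$^-$)(d)(e);\\
  & 5(a)(b)(d)(e)(g);\quad 5(b)(c)(d)(e)\\
2 & 5(b)(e)(f);\quad 5(b)(d)(e);\quad 5(a)(b)(c)(e)\\
3 & 5(b);\quad 5(e)(f)\\
4 & the empty set\\
\bottomrule
\end{tabular}
\end{center}
\end{definition}

\begin{theorem}\label{count}
Let $S$ be a subsystem, let $\beta=\beta(S)$, and let $n\ge2$.
\begin{enumerate}
\item If $\beta=1$, then $S$ entails 5(b)(e)(f) and is equivalent to one of the following five systems.
\begin{center}\upshape
\begin{tabular}{ll}
\toprule
system & $m_S(n)$\\
\midrule
CJ97 & $n+2$\\
CJ02 & $2^n+1$\\
5(b)(c)(d)(e) & $4\cdot3^n-2^{n+1}+2$\\
5(a)(b)(c)(e)(f) & $(n+3)3^{n-1}-(n+2)2^{n-1}+1$\\
5(a)(b)(e)(f) & $4^n-(n+2)2^{n-1}+1$\\
\bottomrule
\end{tabular}
\end{center}
\item If $\beta\ge2$, then
\[
\frac{\beta^{n-1}}{2n+1}\le\log_2 m_S(n)\le n^2\beta^n.
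\]
\end{enumerate}
\end{theorem}

Thus, outside these five systems, any complete invariant needs exponentially many bits on some models. This remains true up to isomorphism, since an isomorphism class has at most $n!$ members.

\paragraph{The anomaly revisited.}
Let $A,B,C,D$ be four grades, from best to worst. In \cite{KH26}, a student who ought to get $A$ rather than $B$, and $C$ rather than $D$, is shown to be obliged to get $C$ once $A$ is out of reach. Theorem \ref{main} explains why. The premises put $C$ into $\cI$ and both $B$ and $D$ into $\cJ$, and the model keeps no record of which premise contributed which set.

\begin{definition}
A subsystem \emph{entails the anomaly} if, in each of its models and for all pairwise disjoint nonempty $A,B,C,D\subseteq W$,
\[
A\in\ob(A\cup B)\text{ and }C\in\ob(C\cup D)\quad\text{imply}\quad C\in\ob(B\cup C\cup D).
\]
\end{definition}

\begin{theorem}\label{anomaly}
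A subsystem entails the anomaly iff it includes one of
\begin{center}
5(b)(e)(f),\quad 5(b)(d)(g),\quad 5(d)(e)(g),\quad 5(c$^-$)(d)(e),\quad 5(c)(d)(e).
\end{center}
\end{theorem}

The sufficiency of the first set is the result of \cite{KH26}. The second shows that the anomaly can survive the removal of both 5(e) and 5(f). If 5(a) and 5(b) are kept, there are four maximal subsystems that escape it. Leaving 5(c$^-$) implicit where 5(c) is present, they are
\begin{center}
5(a)(b)(c)(d)(f),\quad 5(a)(b)(c)(e)(g),\quad 5(a)(b)(c)(f)(g),\quad 5(a)(b)(d)(e).
\end{center}
The first two match approaches (I) and (II) of \cite{KH17}, as developed in \cite{KH26}. The last is subject to the earlier explosion in \cite{KH17}.

\section{Conclusion}

Axioms 5(b)(e)(f) already force a rigid structure on a model, whatever the number of worlds. The single forbidden world of CJ97 is what remains of an ideal once the strong intersection axiom is imposed. Every subsystem that escapes the anomaly has doubly exponentially many models. Two questions seem natural.
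\begin{itemize}
\item What is the exact order of $\log_2 m_S(n)$ when $\beta(S)\ge2$? Theorem \ref{count} leaves a polynomial gap.
\item Does 5(a)(b)(c)(f)(g), which gives up both 5(d) and 5(e), support a useful logic of contrary-to-duty obligations?
\end{itemize}

\section{Acknowledgments}

The step ``merge by 5(f), then narrow by 5(e)'' in Lemma \ref{transfer} comes from the anomaly in \cite{KH26}. The use of 5(d) with 5(e) in the proof of Theorem \ref{complex} follows \cite[Theorem 1.2]{KH17}. Lemma \ref{antichain} is the standard antichain bound for Dedekind numbers. The proofs below have not been checked in a proof assistant.

\begin{thebibliography}{And58}

\bibitem[And58]{And58}
A.~R. Anderson.
A reduction of deontic logic to alethic modal logic.
\emph{Mind}, 67:100--103, 1958.

\bibitem[CJ97]{CJ97}
J.~Carmo and A.~J.~I. Jones.
A new approach to contrary-to-duty obligations.
In D.~Nute, editor, \emph{Defeasible Deontic Logic}, pages 317--344. Kluwer, 1997.

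\bibitem[CJ02]{CJ02}
J.~Carmo and A.~J.~I. Jones.
Deontic logic and contrary-to-duties.
In D.~M. Gabbay and F.~Guenthner, editors, \emph{Handbook of Philosophical Logic}, 2nd edition, volume~8, pages 265--343. Kluwer, 2002.

\bibitem[CJ13]{CJ13}
J.~Carmo and A.~J.~I. Jones.
Completeness and decidability results for a logic of contrary-to-duty conditionals.
\emph{J. Logic Comput.}, 23(3):585--626, 2013.

\bibitem[CJ22]{CJ22}
J.~Carmo and A.~J.~I. Jones.
Carmo and Jones' logic for contrary-to-duty obligations revised.
\emph{J. Logic Comput.}, 32(7):1352--1364, 2022.

\bibitem[GS10]{GS10}
D.~M. Gabbay and K.~Schlechta.
Critical analysis of the Carmo--Jones system of contrary-to-duty obligations.
arXiv:1002.3021, 2010.

\bibitem[KH17]{KH17}
B.~Kjos-Hanssen.
A conflict between some semantic conditions of Carmo and Jones for contrary-to-duty obligations.
\emph{Studia Logica}, 105(1):173--178, 2017.

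\bibitem[KH26]{KH26}
B.~Kjos-Hanssen.
Classification and deontic explosion for contrary-to-duty obligations.
arXiv:2604.17703, 2026.

\end{thebibliography}

\appendix
\section{Details of the classification}

\begin{definition}
For disjoint $Y,N\subseteq W$, write $Y\rhd N$ if $Y\in\ob(Y\cup N)$. We call $Y$ the \emph{left side}, $N$ the \emph{right side}, and $Y\cup N$ the \emph{context} of this statement. Set operations bind more tightly than $\rhd$.
\end{definition}

Under 5(b),
\begin{equation}\label{trace}
Z\in\ob(X)\iff (X\cap Z)\rhd(X\setminus Z).
\end{equation}
Conversely, \eqref{trace} turns any relation on disjoint pairs into a model of 5(b). So models of 5(b) correspond bijectively to such relations.

\begin{lemma}\label{translate}
Assume 5(b). Each remaining axiom is equivalent to the rule with the same letter below.
\begin{itemize}
\item[(a)] If $Y\rhd N$ then $Y\ne\emptyset$.
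\item[(c)] If $Y_1\rhd N_1$ and $Y_2\rhd N_2$ hold and have the same context, then $Y_1\cap Y_2\rhd N_1\cup N_2$.
\item[(c$^-$)] The same, provided that $Y_1\cap Y_2\ne\emptyset$.
\item[(d)] If $Y\rhd N$ and $Y\subseteq Y'\subseteq W\setminus N$, then $Y'\rhd N$.
\item[(e)] If $Y\rhd N$, $\emptyset\ne Y'\subseteq Y$ and $N'\subseteq N$, then $Y'\rhd N'$.
\item[(f)] If $Y_1\rhd N_1$, $Y_2\rhd N_2$, and $Y_1\cup Y_2$ is disjoint from $N_1\cup N_2$, then $Y_1\cup Y_2\rhd N_1\cup N_2$.
\item[(g)] If $P,Q,R,U,V$ are pairwise disjoint, $P\ne\emptyset$, $P\cup Q\rhd R$ and $P\cup U\rhd Q\cup V$, then $P\rhd Q\cup R$.
\end{itemize}
\end{lemma}
\begin{proof}
For (a), (c) and (c$^-$), intersect each proposition with the context and use \eqref{trace}.

By \eqref{trace}, each instance of 5(d), 5(e) or 5(f) is an instance of the corresponding rule. Conversely, to get the rule from the axiom, take $Z=Y$ and $X=Y\cup N$, with $X'=Y'\cup N$ for (d) and $X'=Y'\cup N'$ for (e). For (f), take $Z=Y_1\cup Y_2$, $X=Y_1\cup N_1$ and $X'=Y_2\cup N_2$.

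An instance of 5(g) becomes an instance of (g) on setting
\begin{gather*}
P=X\cap Y\cap Z,\qquad Q=(X\cap Y)\setminus Z,\qquad R=X\setminus Y,\\
U=(Y\cap Z)\setminus X,\qquad V=Y\setminus(X\cup Z).
\end{gather*}
Every disjoint quintuple arises in this way, from $X=P\cup Q\cup R$, $Y=P\cup Q\cup U\cup V$ and $Z=P\cup U$.
\end{proof}

From now on we use Lemma \ref{translate} without comment whenever 5(b) holds.

\begin{lemma}\label{transfer}
Assume 5(b)(e)(f). Suppose $Y,Y'$ are nonempty, $Y\rhd\emptyset$ and $Y'\rhd N'$. Then $Y\rhd N$ for every $N\subseteq N'\setminus Y$.
\end{lemma}
\begin{proof}
We get $Y'\rhd N$ by (e), then $Y\cup Y'\rhd N$ by (f), and then $Y\rhd N$ by (e).
\end{proof}

Lemma \ref{transfer} lets us move a right side from one left side to another. This is what separates the two ideals.

\begin{lemma}[proof uses Lemma \ref{transfer}]\label{exists}
Assume 5(b)(e)(f). Then $\ob$ is associated with some code.
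\end{lemma}
\begin{proof}
Put
\begin{gather*}
\cI=\{\emptyset\}\cup\{Y\mid Y\rhd\emptyset\},\qquad \cE=\{N\mid\emptyset\rhd N\},\\
\cD=\{N\mid Y\rhd N\text{ for some }Y\ne\emptyset\},
\end{gather*}
and let $\cJ$ be the least ideal including $\cD$. By (e) and (f), $\cI$ is an ideal. By (f), $\cE$ is closed under binary unions.

Let $Y\ne\emptyset$ be disjoint from $N$. If $Y\rhd N$, then $Y\in\cI$ by (e), and $N\in\cD\subseteq\cJ$. Conversely, let $Y\in\cI$ and $N\in\cJ$, say $N\subseteq N_1\cup\dots\cup N_k$ with $k\ge0$ and all $N_i\in\cD$. Lemma \ref{transfer} gives $Y\rhd N\cap N_i$ for each $i$. Starting from $Y\rhd\emptyset$ and applying (f) $k$ times, we obtain $Y\rhd N$. By \eqref{trace}, $\ob$ is given by the formula in Definition \ref{code}.

For (C1), let $N\in\cE$ and $y\in G\setminus N$. From $\emptyset\rhd N$ and $\{y\}\rhd\emptyset$, rule (f) gives $\{y\}\rhd N$, so $N\in\cJ$. For (C2), note that each member of $\cD$ is disjoint from some nonempty member of $\cI$. Hence $\cD$ is empty if $G=\emptyset$, and no member of $\cD$ contains $y$ if $G=\{y\}$.
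\end{proof}

\begin{lemma}\label{unique}
A code is determined by its associated function.
\end{lemma}
\begin{proof}
The nonempty members of $\cI$ are the nonempty $Y$ with $Y\rhd\emptyset$, and $\cE=\{N\mid\emptyset\rhd N\}$. So $\cI$, $G$ and $\cE$ are determined. If $G=\emptyset$ then $\cJ=\{\emptyset\}$ by (C2). Suppose $G\ne\emptyset$, and let $N\subseteq W$.

If there is a $y\in G\setminus N$, then $N\in\cJ$ iff $\{y\}\rhd N$. If $G\subseteq N$ and $|G|=1$, then $N\notin\cJ$ by (C2). If $G\subseteq N$ and $|G|\ge2$, pick $y\in G$. Then $N\in\cJ$ iff both $\{y\}$ and $N\setminus\{y\}$ are in $\cJ$. Neither of these sets includes $G$, so the first case applies to both.
\end{proof}

\begin{lemma}\label{sound}
The function associated with a code satisfies 5(b)(c$^-$)(e)(f)(g). Also,
\begin{equation}\label{right}
Y\rhd N\text{ and }G\not\subseteq N\quad\text{imply}\quad N\in\cJ.
\end{equation}
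\end{lemma}
\begin{proof}
Statement \eqref{right} holds by definition if $Y\ne\emptyset$, and by (C1) if $Y=\emptyset$. Axiom 5(b) is immediate.

In each of the rules (c$^-$), (e) and (g), all left sides are nonempty. The left side of the conclusion is included in that of a premise, so it lies in $\cI$. The right side of the conclusion is included in the union of the right sides of the premises, so it lies in $\cJ$.

For (f), if $Y_1=Y_2=\emptyset$ we use that $\cE$ is closed under unions. Otherwise $Y_1\cup Y_2$ is a nonempty member of $\cI$ that is disjoint from $N_1$ and $N_2$. By \eqref{right} both $N_i$ lie in $\cJ$, and hence so does their union.
\end{proof}

\begin{lemma}[proof uses Lemma \ref{sound}]\label{extra}
The four equivalences in Theorem \ref{main} hold for every code.
\end{lemma}
\begin{proof}
1. We have $\emptyset\in\ob(X)$ iff $X\in\cE$.

2. Assume (c). Let $X\in\cJ$ contain distinct $y_1,y_2\in G$. Then $\{y_i\}\rhd X\setminus\{y_i\}$ for $i=1,2$, so $\emptyset\rhd X$, that is, $X\in\cE$.

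Conversely, assume the stated condition, and let $Y_1\rhd N_1$ and $Y_2\rhd N_2$ have context $X$. Since (c$^-$) holds, we may suppose $Y_1\cap Y_2=\emptyset$, and must show $\emptyset\rhd X$. If some $Y_i$ is empty, this is one of the premises. Otherwise $|X\cap G|\ge2$ and $X=N_1\cup N_2\in\cJ$, so $X\in\cE$.

3. Assume 5(c$^*$) and let $Y\in\cI$. We may suppose there is a $y\in Y\cap F$. The set $Y$, and each set $Y\setminus\{x\}$ with $x\in(Y\cap F)\setminus\{y\}$, belongs to $\ob(Y)$. Their intersection $(Y\setminus F)\cup\{y\}$ contains $y$, so it belongs to $\ob(Y)$ too. Hence $(Y\cap F)\setminus\{y\}\in\cJ$. Since $\{y\}\in\cJ$, we get $Y\cap F\in\cJ$.

Conversely, assume the stated condition. Let $Z_0\in\cA\subseteq\ob(X)$, and suppose $Z=\bigcap\cA$ meets $X$. Each $Z'\in\cA$ meets $X$, so $X\cap Z'\in\cI$ and $X\setminus Z'\in\cJ$. It follows that $X\cap Z\in\cI$ and $X\setminus Z\subseteq F$. Therefore
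\[
X\setminus Z\subseteq(X\setminus Z_0)\cup(X\cap Z_0\cap F)\in\cJ,
\]
and $Z\in\ob(X)$.

4. Assume (d). If $\cI$ has a nonempty member $Y$, then $Y\rhd\emptyset$ gives $W\rhd\emptyset$, so $\cI=\Pow(W)$. If $\cI=\{\emptyset\}$ and $N\in\cE$, then $W\setminus N\rhd N$, which forces $N=W$.

Conversely, suppose $Y\rhd N$ and $Y\subsetneq Y'\subseteq W\setminus N$. Then $N\ne W$. This cannot occur if $\cI=\{\emptyset\}$ and $\cE\subseteq\{W\}$. If $\cI=\Pow(W)$, then $N\in\cJ$ by \eqref{right}, so $Y'\rhd N$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
Combine Lemmas \ref{exists}, \ref{unique}, \ref{sound} and \ref{extra}.
\end{proof}

To apply Theorem \ref{main} to the named systems we need 5(f). Carmo and Jones derived it from 5(a)--(d), as reported in \cite{KH26}. We include the argument in the two forms we need.

\begin{lemma}\label{getf}
Assume either 5(b)(c)(d) or 5(a)(b)(c$^-$)(d). Then 5(f) holds.
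\end{lemma}
\begin{proof}
Given the premises of (f), let $X=Y_1\cup Y_2\cup N_1\cup N_2$. By (d), $X\setminus N_i\rhd N_i$ for $i=1,2$. These two left sides intersect in $Y_1\cup Y_2$, which is nonempty if (a) holds. Apply (c) or (c$^-$).
\end{proof}

\begin{proof}[Proof of Theorem \ref{named}]
Each of the three systems entails CJ02, and hence 5(f) by Lemma \ref{getf}. By Theorem \ref{main}, the models of CJ02 are therefore those whose codes have $\cE=\emptyset$ and either $\cI=\{\emptyset\}$ or $\cI=\Pow(W)$. The first choice gives the empty model and the second gives $\avoid_{\cJ}$. The triple $(\Pow(W),\cJ,\emptyset)$ is a code for every ideal $\cJ$, except when $|W|=1$ and $\cJ=\Pow(W)$. In that case $\avoid_{\cJ}=\avoid_{\{\emptyset\}}$. This proves part 1, the uniqueness claim, and the claim about 5(f) and 5(g).

For a code $(\Pow(W),\cJ,\emptyset)$, axiom 5(c$^*$) holds iff $F\in\cJ$, that is, iff $\cJ=\Pow(F)$. Axiom 5(c) holds iff every member of $\cJ$ has at most one element. Since $\cJ$ is an ideal, this means that $|F|\le1$ and $\cJ=\Pow(F)$.
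\end{proof}

\begin{proof}[Proof of Theorem \ref{complex}]
Given a model of 5(b)(d)(e), put
\[
\Delta=\{N\ne W\mid W\setminus N\rhd N\},\qquad \cE=\{N\mid\emptyset\rhd N\}.
\]
If $Y\ne\emptyset$ is disjoint from $N$, then (d) and (e) show that $Y\rhd N$ iff $N\in\Delta$. This is the required formula. If $N'\subseteq N\in\Delta$, then $W\setminus N\rhd N'$ by (e), so $N'\in\Delta$. By (d), $\cE\subseteq\Delta\cup\{W\}$.

Conversely, the function defined by a pair $(\Delta,\cE)$ satisfies 5(b). It satisfies (e) because $\Delta$ is closed under subsets. It satisfies (d) because $Y\rhd N$ and $N\ne W$ imply $N\in\Delta$. The displayed formulas recover the pair from the function, and the claim about 5(a) is immediate.
\end{proof}

\section{Details of the counting}

In this appendix, all counts are for $|W|=n\ge2$.

\begin{lemma}\label{getc}
Assume 5(b)(e)(g). Then 5(c$^-$) holds.
\end{lemma}
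\begin{proof}
Given the premises of (c$^-$), put $P=Y_1\cap Y_2$, $Q=Y_1\cap N_2$ and $R=N_1$. The first premise says $P\cup Q\rhd R$. The second gives $P\rhd Q$ by (e). Now (g), with $U=V=\emptyset$, gives $P\rhd Q\cup R$, and $Q\cup R=N_1\cup N_2$.
\end{proof}

\begin{lemma}[proof uses Theorems \ref{main}, \ref{named} and Lemmas \ref{getf}, \ref{getc}]\label{five}
Part 1 of Theorem \ref{count} holds.
\end{lemma}
\begin{proof}
Let $\beta(S)=1$. By Lemmas \ref{getf} and \ref{getc}, $S$ entails 5(b)(e)(f), and these axioms entail 5(c$^-$) and 5(g). If $S$ omits 5(a), then $S$ includes 5(b)(c)(d)(e) and is therefore equivalent to it. Otherwise $S$ is equivalent to 5(a)(b)(e)(f) together with whichever of 5(c) and 5(d) belong to $S$. Adding only 5(d) gives CJ02, and adding both gives CJ97. This accounts for the five systems.

The counts for CJ97 and CJ02 follow from Theorem \ref{named}.

Models of 5(a)(b)(e)(f) correspond to pairs $(G,F)$ satisfying (C2). Of the $4^n$ pairs, that condition excludes
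\[
(2^n-1)+n2^{n-1}=(n+2)2^{n-1}-1.
\]
Here 5(c) amounts to $|G\cap F|\le1$. There are $3^n+n3^{n-1}$ pairs with this property, and all the excluded pairs are among them. This gives the last two counts.

For 5(b)(c)(d)(e) there are two codes with $\cI=\{\emptyset\}$. In the others, $G=W$ and $F$ is arbitrary, while $\cE\subseteq\Pow(F)\cup\{W\}$ must contain every subset of $F$ of size at least two. Any such $\cE$ is closed under unions, because the union of two incomparable members is a subset of $F$ of size at least two. We may choose freely whether $\cE$ contains $\emptyset$, each singleton from $F$, and, if $F\ne W$, the set $W$. The total is
\[
2+\sum_{F\subseteq W}2^{|F|+2}-2^{n+1}=4\cdot3^n-2^{n+1}+2.\qedhere
\]
\end{proof}

\begin{lemma}[proof uses Theorems \ref{main} and \ref{complex}]\label{upper}
If $\beta=\beta(S)\ge2$, then $\log_2m_S(n)\le n^2\beta^n$.
\end{lemma}
\begin{proof}
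It suffices to bound the number of bits that specify a model of each set of axioms in rows 2--4 of Definition \ref{beta}. An arbitrary $\ob$ takes $4^n$ bits. A model of 5(b) takes $3^n$ bits, one for each disjoint pair.

Assume 5(e)(f). For each $Z$, let $M_Z$ be the union of the contexts $X$ that meet $Z$ and have $Z\in\ob(X)$. For $X$ meeting $Z$, axioms 5(f) and 5(e) give $Z\in\ob(X)$ iff $X\subseteq M_Z$. Recording the sets $M_Z$ and one bit for each disjoint pair $(X,Z)$ takes $n2^n+3^n\le n^23^n$ bits.

By Theorem \ref{main}, a model of 5(b)(e)(f) takes at most $2n+2^n$ bits. By Theorem \ref{complex}, a model of 5(b)(d)(e) takes at most $2^{n+1}$. Both numbers are at most $n^22^n$.

Finally, assume 5(a)(b)(c)(e), and suppose $Y_1,Y_2\in\ob(X)$ are incomparable subsets of $X$. Choose $y_1\in Y_1\setminus Y_2$ and $y_2\in Y_2\setminus Y_1$. By (e), $\{y_1\}\rhd\{y_2\}$ and $\{y_2\}\rhd\{y_1\}$, contradicting (c) and (a). So $\ob(X)\cap\Pow(X)$ is a chain of nonempty sets. Such a chain is determined by how many of its members contain each world. There are thus at most $(n+1)^n\le2^{n^2}$ possibilities for each of the $2^n$ contexts.
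\end{proof}

The lower bounds all come from one construction. Let $\cK$ be a collection of subsets of $W$, or of pairs of subsets. Give each coordinate a direction, $\uparrow$ (enlarge) or $\downarrow$ (shrink). For $p,q\in\cK$, write $p\preceq q$ if in each coordinate $q$ equals $p$ or is obtained from it by moving in the given direction. Call $\cR\subseteq\cK$ \emph{closed} if $p\in\cR$, $q\in\cK$ and $p\preceq q$ imply $q\in\cR$.

\begin{lemma}\label{antichain}
There are at least $2^{|\cK|/(2n+1)}$ closed subsets of $\cK$.
\end{lemma}
\begin{proof}
Add the cardinalities of the coordinates, with sign $+$ for $\uparrow$ and $-$ for $\downarrow$. This function is strictly increasing along $\preceq$ and takes at most $2n+1$ values. Some level set is therefore an antichain of size at least $|\cK|/(2n+1)$. Distinct subsets of an antichain generate distinct closed sets.
\end{proof}

Fix $w\in W$ and consider the following ten constructions. All sets in the table are subsets of $W$.
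\begin{center}
\begin{tabular}{rlllc}
\toprule
 & may fail & members of $\cK$ & directions & $|\cK|\ge$\\
\midrule
1 & 5(b)(e) & $(X,Z)$ with $w\in Z\setminus X$ & $\uparrow\ \downarrow$ & $4^{n-1}$\\
2 & 5(b)(f) & $(X,Z)$ with $w\in Z\setminus X$ & $\downarrow\ \downarrow$ & $4^{n-1}$\\
3 & 5(b) & $(X,Z)$ with $w\in Z\subseteq W\setminus X$ & $\uparrow\ \downarrow$ & $3^{n-1}$\\
4 & 5(e) & $(X,N)$ with $N\subseteq X$, $w\in X\setminus N$ & $\uparrow\ \uparrow$ & $3^{n-1}$\\
5 & 5(c)(d)(f) & $(X,Y)$ with $\emptyset\ne Y\subseteq X$ & $\downarrow\ \downarrow$ & $3^{n-1}$\\
6 & 5(a)(d)(f) & $(X,Y)$ with $Y\subseteq X$ & $\downarrow\ \downarrow$ & $3^{n-1}$\\
7 & 5(d)(f) & $(X,Y)$ with $Y=\{w\}\subseteq X$ & $\downarrow\ \downarrow$ & $2^{n-1}$\\
8 & 5(a)(d) & all $N$ & $\uparrow$ & $2^{n-1}$\\
9 & 5(a)(c) & all $N$ & $\uparrow$ & $2^{n-1}$\\
10 & 5(c$^-$)(c)(f)(g) & all $N\ne W$ & $\downarrow$ & $2^{n-1}$\\
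\bottomrule
\end{tabular}
\end{center}

\begin{lemma}[proof uses Theorems \ref{main} and \ref{complex}]\label{families}
In each row, the closed sets $\cR\subseteq\cK$ yield pairwise distinct models of all those among the eight axioms that are not listed under ``may fail''.
\end{lemma}
\begin{proof}
In each case $\cR$ can be read off from the model that we define, so only the axioms need checking.

\emph{Rows 1--3.} Let $Z\in\ob(X)$ iff $(X,Z)\in\cR$. Then $Z\in\ob(X)$ implies $w\in Z\setminus X$. This gives 5(a). It makes 5(d) vacuous, since $Z\not\subseteq X$. It also makes 5(g) vacuous, since the premises would require both $w\in Y$ and $w\notin Y$. Axiom 5(c) holds because the intersection still contains $w$ and the second coordinate may shrink. In rows 1 and 3, if $(X,Z),(X',Z)\in\cR$ then $(X\cup X',Z)\in\cK$, and closedness gives 5(f). Axiom 5(e) holds by closedness in row 2 and is vacuous in row 3.

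\emph{Row 4.} Define a model of 5(b) by letting $Y\rhd N$ iff $(Y\cup N,N)\in\cR$. Every left side contains $w$, so (a) holds. In each of (c), (d), (f) and (g), the left side of the conclusion also contains $w$. For (g), this is because $(P\cup Q)\cap(P\cup U)=P$. The context and the right side of the conclusion include those of the first premise, so closedness applies.

\emph{Rows 5--7.} Define a model of 5(b) by letting $Y\rhd N$ iff $(Y\cup N,Y)\in\cR$. Rule (a) holds in rows 5 and 7. In each of (c$^-$), (c), (e) and (g), the context and the left side of the conclusion are included in those of the first premise. It therefore suffices that the conclusion corresponds to a member of $\cK$. In row 6 this is automatic. In rows 5 and 7 it holds whenever the new left side is nonempty. That covers (c$^-$), (e) and (g), and it covers (c) in row 7, where both premises have left side $\{w\}$.

\emph{Rows 8 and 9.} Here $\cR$ is closed under supersets, and hence under binary unions. Apply Theorem \ref{main} to the codes $(\{\emptyset\},\{\emptyset\},\cR)$ and $(\Pow(W),\Pow(W),\cR)$, respectively.

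\emph{Row 10.} Apply Theorem \ref{complex} to the pair $(\cR,\emptyset)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{count}]
Lemmas \ref{five} and \ref{upper} give everything except the lower bound. By Lemmas \ref{antichain} and \ref{families}, it suffices to find a row with $|\cK|\ge\beta^{n-1}$ such that $S$ omits all the axioms that may fail there.

If $\beta=4$, then $S$ omits 5(b) and one of 5(e), 5(f). Use row 1 or 2.

Let $\beta=3$. If $S$ omits 5(b) or 5(e), use row 3 or 4. Otherwise, since $\beta>2$, it omits 5(d), 5(f), and one of 5(c), 5(a). Use row 5 or 6.

Let $\beta=2$, so that $S$ contains 5(b) and 5(e). If $S$ omits 5(a), then it also omits 5(d) or 5(c), since $\beta>1$. Use row 8 or 9. If $S$ contains 5(a), then it omits 5(f), and it omits either 5(d) or all of 5(c$^-$), 5(c), 5(g). Use row 7 or 10.
\end{proof}

\section{Details of the anomaly}

In this appendix juxtaposition denotes union, so that $BCD=B\cup C\cup D$.

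\begin{lemma}\label{derive}
Each of the five sets of axioms in Theorem \ref{anomaly} entails the anomaly.
\end{lemma}
\begin{proof}
Let $A\in\ob(AB)$ and $C\in\ob(CD)$. Under 5(b)(e)(f) we get $AC\rhd BD$ and then $C\rhd BD$, as in \cite{KH26}. The other four sets contain 5(d), which gives
\[
BC\in\ob(BCD),\qquad AC\in\ob(ABC),\qquad ACD\in\ob(ABCD).
\]

Assume 5(b)(d)(g). By 5(b) the first statement gives $ABC\in\ob(BCD)$. Together with the second, 5(g) gives $AC\in\ob(BCD)$. So $C\in\ob(BCD)$ by 5(b).

Assume 5(d)(e)(g). By 5(e) the second statement gives $AC\in\ob(BC)$. Together with the first, 5(g) gives $C\in\ob(BCD)$.

Assume 5(d)(e) and either intersection axiom. By 5(e) the third statement gives $ACD\in\ob(BCD)$. Intersecting with the first gives $C\in\ob(BCD)$.
\end{proof}

For the converse, let $W=\{1,2,3,4\}$ with $A=\{1\}$, $B=\{2\}$, $C=\{3\}$ and $D=\{4\}$. Consider the following functions. Those given in terms of $\rhd$ are defined by \eqref{trace}.
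\begin{center}
\begin{tabular}{rlp{0.62\textwidth}}
\toprule
 & may fail & definition\\
\midrule
1 & 5(b)(d) & $\ob(A)=\ob(AB)=\{A\}$, $\ob(C)=\ob(CD)=\{C\}$, and $\ob(X)=\emptyset$ otherwise\\
2 & 5(d)(e) & only $A\rhd B$, $C\rhd D$ and $AC\rhd BD$\\
3 & 5(d)(f) & only $A\rhd B$, $A\rhd\emptyset$, $C\rhd D$ and $C\rhd\emptyset$\\
4 & 5(e)(g) & $Z\in\ob(X)$ iff $X\ne\emptyset$ and $\min X\in Z$\\
5 & 5(b)(e) & $Z\in\ob(X)$ iff $X\ne\emptyset$ and $\min X\in Z\subseteq X$\\
6 & 5(b)(c$^-$)(c)(g) & $Z\in\ob(X)$ iff $X\cap Z\ne\emptyset$ and $\min Z\le\min X$\\
7 & 5(c$^-$)(c)(f)(g) & $\avoid_\Delta$ with $\Delta=\{\emptyset,B,D\}$\\
\bottomrule
\end{tabular}
\end{center}

\begin{lemma}[proof uses Theorem \ref{complex}]\label{counter}
Each of these functions has $A\in\ob(AB)$, $C\in\ob(CD)$ and $C\notin\ob(BCD)$, and satisfies all those among the eight axioms that are not listed under ``may fail''.
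\end{lemma}
\begin{proof}
The three membership claims and 5(a) are immediate in every row.

In row 1, each context has at most one obligation, which gives 5(c). The proposition $A$ is obligatory exactly in the subsets of $AB$ that meet $A$, and likewise for $C$ and $CD$. This gives 5(e) and 5(f). The premises of 5(g) force $Y=Z$.

In rows 2 and 3, the listed statements have distinct contexts, which gives (c). All left sides lie in $AC$ and all right sides lie in $BD$. So the premises of (g) force $Q=\emptyset$, and the conclusion is then the first premise. The list in row 2 is closed under (f), and the list in row 3 under (e).

In rows 4--6, axiom 5(f) holds because $\min(X\cup X')$ is $\min X$ or $\min X'$. The three functions agree when $Z\subseteq X$. They satisfy 5(d) because, for $\emptyset\ne X\subseteq X'$, the world $\min X'$ either equals $\min X$ or lies in $X'\setminus X$. Axiom 5(b) in row 4 and axiom 5(c) in rows 4 and 5 are clear. In row 5, the premises of 5(g) give $Z\subseteq Y\subseteq X$ and $\min X=\min Y\in Z$, as required. In row 6, axiom 5(e) holds because shrinking a context cannot decrease its minimum.

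Row 7 is covered by Theorem \ref{complex}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{anomaly}]
One direction is Lemma \ref{derive}. For the other, suppose $S$ includes none of the five sets. We find a countermodel in Lemma \ref{counter}.

If $S$ omits 5(d), then, as it also omits one of 5(b), 5(e), 5(f), we use row 1, 2 or 3. If $S$ contains 5(d) but not 5(e), then it omits 5(g) or 5(b), and we use row 4 or 5. If $S$ contains both 5(d) and 5(e), then it omits 5(c$^-$), 5(c), 5(g), and one of 5(b), 5(f). We use row 6 or 7.
\end{proof}

\end{document}
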